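\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Safety Guarantee of\\ High Relative Degree POLICEd RL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Bouvier, Nagpal and Mehr on affine constraints of high relative degree for deterministic black-box systems. The theorem concerns a policy that is affine on a polytopic buffer, where the actuated derivative of the output is within $\varepsilon$ of an affine function. If a dissipation inequality holds with margin $2\varepsilon$ at the vertices, then a trajectory starting strictly below the upper faces of the buffer stays strictly below them for as long as it respects the other bounds of the buffer. The original proof estimates the output derivatives one after another and then converts the estimates back into the inequalities defining the buffer. We instead differentiate the slacks of these inequalities. Inside the buffer, each slack $h$ satisfies the same inequality $\dot h\geq-\beta h$, so none can be the first to vanish. The hypotheses and conclusion are unchanged, and the proof uses no induction, comparison lemma or invariance theorem.
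\end{abstract}

\section{Introduction}

A policy trained by reinforcement learning (RL) is hard to certify when the dynamics can only be queried. POLICEd RL \cite{policed} approaches this problem by making the policy affine on a polytope next to the constraint, using the POLICE algorithm \cite{police}. Given a bound on how far the dynamics are from affine, safety can then be tested at the vertices. Work \cite{source} extends this method from relative degree $1$ to any relative degree $r\geq2$, and its Theorem~1 is the subject of this note.

The proof in \cite{source} has three steps. The first carries a dissipation inequality from the vertices to the whole polytope. The second descends through the derivatives of the output and applies the comparison lemma $r$ times, producing an exponential bound at each order. The third combines consecutive bounds with the initial conditions to recover the inequalities that define the polytope.

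Related arguments appear in nonovershooting control \cite{krstic} and for exponential and high-order control barrier functions (CBFs) \cite{ecbf,hocbf}. These works build a chain of auxiliary functions, each of which drives the previous one. The invariance proof of \cite[Thm.~4]{hocbf} applies a scalar lemma to each link in turn. Closest to our setting is \cite[Prop.~1]{wang}, which treats strict inequalities through a descent along the chain and a continuation argument. The faces can also be handled together through tangent cones, at the cost of an invariance theorem for locally Lipschitz dynamics \cite{tan}.

Our starting point is that the slacks of the upper faces in \cite{source} already form such a chain, with gains $(\beta,0,\dots,0)$. Until one of them vanishes, they are all positive. We may therefore discard the coupling between them and look only at the slack that vanishes first. The tools are classical: the chain comes from the works above, and a first contact time combined with the factor $e^{\beta t}$ is a standard way to prove positivity for systems with nonnegative couplings, for which see \cite{farina}. What we add is the resulting simplification.

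\begin{enumerate}
\item We prove \cite[Thm.~1]{source} under its original hypotheses, replacing the second and third steps by one inequality for one slack.
\item We reduce the first step, whose convexity idea is due to \cite{policed,source}, to a single chain of inequalities.
\end{enumerate}

Section~\ref{sec:framework} describes the system. Section~\ref{sec:constraint} states and proves the theorem, and Section~\ref{sec:example} specializes the argument to an inverted pendulum.

\textit{Notation:} We write $[\![a,b]\!]$ for the integers from $a$ to $b$, and $s_{i:j}$ for $(s_i,\dots,s_j)$. The $k$th time derivative of $y$ is $y^{(k)}$. Inequalities between vectors, strict or not, hold in every component.

\section{Framework}\label{sec:framework}

The setting is that of \cite{source}. A deterministic system
\begin{equation*}
\dot x=f(x,u),\qquad x\in\mathcal X\subseteq\mathbb R^n,\quad u\in\mathcal U\subseteq\mathbb R^m,
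\end{equation*}
has a scalar output $y:=Cx$, with $C\in\mathbb R^{1\times n}$, subject to the constraint $y\leq y_{max}$. The output has relative degree $r\geq2$, meaning that $y^{(r)}$ is its first derivative to depend on $u$.

\begin{assumption}\label{as:T}
There is an invertible change of coordinates $s=T(x)\in\mathbb R^n$ such that $s_k=y^{(k-1)}$ for $k\in[\![1,r]\!]$.
\end{assumption}

Let $\mathcal S:=T(\mathcal X)$, and let $\mu_\theta:\mathcal S\to\mathcal U$ be a policy. How it was trained will play no role. We write the closed loop in the new coordinates as $\dot s=\widetilde f(s;\mu_\theta)$, and call its solutions in $\mathcal S$ \emph{trajectories}. By Assumption~\ref{as:T}, every trajectory satisfies
\begin{equation}\label{eq:chain}
\dot s_k=s_{k+1}\ \ \text{for } k\in[\![1,r-1]\!],\qquad \dot s_r=\widetilde f_r(s;\mu_\theta).
\end{equation}

\section{Constraint Satisfaction}\label{sec:constraint}

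We first recall the buffer and the controller of \cite{source}, and then prove the safety guarantee.

\subsection{Buffer}

Fix $y_{min}<y_{max}$ and $\dot y_{max}>0$, and set
\begin{equation*}
\beta:=\frac{\dot y_{max}}{y_{max}-y_{min}}>0 .
\end{equation*}
The first $r$ coordinates are given the lower and upper bounds
\begin{align*}
\underline b&:=\big(y_{min},\ s_2^{min},\ \dots,\ s_r^{min}\big),\\
\overline b(s)&:=\big(y_{max},\ \beta(y_{max}-s_1),\ -\beta s_2,\ \dots,\ -\beta s_{r-1}\big),
\end{align*}
where the $s_k^{min}$ are constants. The other coordinates, if any, are confined to a polytope $\mathcal P\subset\mathbb R^{n-r}$. The \emph{buffer} is
\begin{equation*}
\mathcal B:=\big\{s\in\mathcal S:\ \underline b\leq s_{1:r}\leq\overline b(s),\ \ s_{r+1:n}\in\mathcal P\big\}.
\end{equation*}
As in \cite{source}, $\mathcal B$ is taken to be a compact convex polytope. Its set of vertices is $\mathcal V(\mathcal B)$.

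\subsection{Controller and Safety Guarantee}

The policy is affine on the buffer: for some $D_\theta\in\mathbb R^{m\times n}$ and $e_\theta\in\mathbb R^m$,
\begin{equation}\label{eq:affine}
\mu_\theta(s)=D_\theta s+e_\theta\qquad\text{for all } s\in\mathcal B.
\end{equation}
The nonlinearity of the dynamics enters through one number.

\begin{definition}
A number $\varepsilon\geq0$ is an \emph{approximation measure} if there are $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$ and $c\in\mathbb R^n$ such that, for all $s\in\mathcal B$,
\begin{equation}\label{eq:approx}
\big|\widetilde f_r(s;\mu_\theta)-C\big(As+B\mu_\theta(s)+c\big)\big|\leq\varepsilon .
\end{equation}
\end{definition}

\begin{theorem}[{\cite[Thm.~1]{source}}]\label{thm:main}
Under Assumption~\ref{as:T}, let $\mu_\theta$ satisfy \eqref{eq:affine}, and let $\varepsilon$ be an approximation measure such that
\begin{equation}\label{eq:dissipation}
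\widetilde f_r(v;\mu_\theta)\leq-2\varepsilon-\beta v_r\qquad\text{for all } v\in\mathcal V(\mathcal B).
\end{equation}
Let $0\leq t_0<t_1\leq\infty$, and let $s$ be a trajectory with
\begin{equation}\label{eq:start}
s_{1:r}(t_0)<\overline b\big(s(t_0)\big)
\end{equation}
and
\begin{equation}\label{eq:other}
s_{1:r}(t)\geq\underline b,\quad s_{r+1:n}(t)\in\mathcal P\qquad\text{for all } t\in[t_0,t_1).
\end{equation}
Then $s_{1:r}(t)<\overline b\big(s(t)\big)$ for all $t\in[t_0,t_1)$.
\end{theorem}

The first component of the conclusion is $y(t)<y_{max}$. Thus, such a trajectory cannot violate the constraint without first breaking one of the bounds in \eqref{eq:other}.

\begin{proof}
Along the trajectory, define
\begin{align*}
h_1&:=y_{max}-s_1,\\
h_2&:=\beta(y_{max}-s_1)-s_2,\\
h_k&:=-\beta s_{k-1}-s_k\qquad\text{for } k\in[\![3,r]\!],\\
h_{r+1}&:=-\beta s_r-\widetilde f_r(s;\mu_\theta).
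\end{align*}
Then $h_{1:r}=\overline b(s)-s_{1:r}$, and we must show that these $r$ slacks stay positive. Differentiating with \eqref{eq:chain} gives
\begin{equation}\label{eq:slack}
\dot h_1=h_2-\beta h_1,\qquad \dot h_k=h_{k+1}\ \ \text{for } k\in[\![2,r]\!].
\end{equation}

Suppose that the conclusion fails. By continuity and \eqref{eq:start}, there is a first time $\tau\in(t_0,t_1)$ at which $h_j(\tau)\leq0$ for some $j\in[\![1,r]\!]$. On $[t_0,\tau)$ we have $h_{1:r}>0$, so $s\in\mathcal B$ by \eqref{eq:other}, and so $h_{r+1}\geq0$ by Lemma~\ref{lem:vertex} below. Since $h_1,\dots,h_{r+1}$ are all nonnegative there, \eqref{eq:slack} gives
\begin{equation*}
\dot h_j\geq-\beta h_j\qquad\text{on } [t_0,\tau).
\end{equation*}
Hence $e^{\beta t}h_j(t)$ is nondecreasing on $[t_0,\tau]$. It is positive at $t_0$, which contradicts $h_j(\tau)\leq0$.
\end{proof}

\subsection{Supporting Lemma}

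It remains to pass from the vertices to the whole buffer. The statement is that of \cite[Lem.~1]{source}.

\begin{lemma}\label{lem:vertex}
If \eqref{eq:affine}, \eqref{eq:approx} and \eqref{eq:dissipation} hold, then $\widetilde f_r(s;\mu_\theta)+\beta s_r\leq0$ for all $s\in\mathcal B$.
\end{lemma}

\begin{proof}
By \eqref{eq:affine}, the function $\ell(s):=C\big(As+B\mu_\theta(s)+c\big)+\beta s_r$ is affine on $\mathcal B$, so it attains its maximum over $\mathcal B$ at a vertex $v$. Using \eqref{eq:approx} at $s$ and at $v$, and then \eqref{eq:dissipation}, we get
\begin{align*}
\widetilde f_r(s;\mu_\theta)+\beta s_r&\leq\ell(s)+\varepsilon\leq\ell(v)+\varepsilon\\
&\leq\widetilde f_r(v;\mu_\theta)+\beta v_r+2\varepsilon\leq0 .\qedhere
\end{align*}
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. The following remarks are not needed for it.

\begin{remark}
The dissipation inequality is known only on $\mathcal B$. The proof of \cite[Lem.~2]{source} integrates it over all of $[t_0,t_1)$, leaving implicit why the trajectory stays in $\mathcal B$. Stopping at $\tau$ settles this point, and it is also what makes the descent through the derivatives unnecessary. We used neither Lipschitz continuity of $\widetilde f$ nor uniqueness of solutions.
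\end{remark}

\begin{remark}\label{rem:margin}
Under the hypotheses of Theorem~\ref{thm:main}, identities \eqref{eq:slack} also give a margin that does not decay with time. Let $\delta:=\min\{h_1(t_0),\,h_2(t_0)/\beta\}>0$. By Theorem~\ref{thm:main} and Lemma~\ref{lem:vertex}, $\dot h_2=h_3\geq0$ on $[t_0,t_1)$, so $h_2\geq\beta\delta$ there. Therefore
\begin{equation*}
\frac{d}{dt}\Big(e^{\beta t}(h_1-\delta)\Big)=e^{\beta t}(h_2-\beta\delta)\geq0 .
\end{equation*}
Since $h_1(t_0)\geq\delta$, we obtain $y(t)\leq y_{max}-\delta$ on $[t_0,t_1)$.
\end{remark}

\section{Example: Inverted Pendulum}\label{sec:example}

In the pendulum example of \cite{source}, $y$ is the pole angle in radians, $r=2$, $y_{max}=0.2$, $\underline b=(0.1,\,0)$ and $\beta=10$. The two slacks are
\begin{equation*}
h_1=0.2-y,\qquad h_2=2-10y-\dot y .
\end{equation*}
Assume that the policy satisfies \eqref{eq:affine} and \eqref{eq:dissipation} for a valid approximation measure. Inside the buffer, $h_2$ then cannot decrease, and $h_1$ can decay at most exponentially, so neither reaches zero from a positive value. For a pole entering the buffer with $y=0.1$ and $\dot y=0.5$, Remark~\ref{rem:margin} gives $\delta=0.05$. Its angle thus remains at most $0.15$ for as long as \eqref{eq:other} holds.

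\section{Conclusion}

We proved the safety theorem of \cite{source} from two facts: an affine function on a polytope is maximal at a vertex, and a positive function satisfying $\dot h\geq-\beta h$ cannot reach zero in finite time. As in \cite{source}, the guarantee presupposes a bound $\varepsilon$ valid on the entire buffer and lasts only while \eqref{eq:other} holds. Certifying these two hypotheses from queries to the black box is a separate problem, which we have not addressed.

\end{document}
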